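# On dilated gradient constraints and the uniqueness of solutions to parabolic quasi-variational inequalities under arbitrary loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parabolic $p$-Laplace quasi-variational inequality (QVI) with constraint $|\nabla u|\le\Gamma(u)\phi$ is considered on a bounded Lipschitz domain in $\mathbb R^N$ and a finite time interval. Here $\phi$ is positive, continuous and independent of time, and $\Gamma$ is a positive continuous functional. Known contraction results require the Lipschitz constant of $\Gamma$ to be small in relation to the load. The paper asks whether one smallness condition can serve for all loads. For $N\ge2$ it is shown that every continuous family of trajectories $v_\mu$ with $|\nabla v_\mu|\le\mu\phi$, $0<a\le\mu\le b$, is approximated, uniformly in $\mu$, by the solutions to the variational inequalities with bounds $\mu\phi$ and one common smooth load. Consequently, if $\Gamma$ is not constant on $\{|\nabla v|\le\Gamma(0)\phi\}$, then suitable loads produce arbitrarily many solutions to the QVI, and cycles of every length in its fixed point iteration. For $N=1$ a load-independent stability estimate with sharp constant is proven in the uniform norm. It gives uniqueness for all loads if the Lipschitz constant of $\Gamma$ in that norm is below $1/(|\Omega|\max\phi)$.

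**Mathematics Subject Classification:** 35K86, 47J20, 47J40, 49J40, 93B05

**Keywords:** Quasi-variational inequality, gradient constraints, uniqueness, ensemble controllability, shakedown

## 1. Introduction

Evolution quasi-variational inequalities (QVIs) with gradient constraints originate in Prigozhin's models for sandpiles and type-II superconductors (see [18]). Existence of solutions was obtained by Rodrigues and Santos in [19] and is now known for large classes of constraints; we refer to [17] and the survey [20]. Uniqueness is less well understood. For the underlying variational inequality (VI), the general estimates give only Hölder continuity with respect to the gradient bound, which does not suffice for a contraction argument.

Hintermüller and Rautenberg overcame this difficulty for bounds of the form $\Gamma(u)\phi$, with $\Gamma$ a real-valued functional. They treated elliptic problems in [11] and parabolic ones in [12]. All constraint sets are then dilations $\mu\mathscr K$ of one set $\mathscr K$. For a class of operators containing the Laplacian, a scaling argument shows that the solution $S(f,\mu)$ to the VI with load $f$ is locally Lipschitz in $\mu$. Hence the QVI is uniquely solvable if $f$ is small, or if the Lipschitz constant $L_\Gamma$ is small in relation to $f$ ([12], Theorem 3.2). Rodrigues and Santos made such conditions explicit in [20], Section 3.5. They recently extended the method to thick flows in [21], where uniqueness holds for small data or short times.

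Remark 1 of [12] points out that for every load there is an admissible size of $L_\Gamma$. In this paper we ask whether the two quantifiers can be exchanged: *is there a size of $L_\Gamma$ that guarantees uniqueness for every load?* There are good reasons to expect so. The constraint bounds the solution regardless of the load, and the answer is positive for the elliptic problem and for obstacle constraints (see Section 2.2). Also, the scalar stop operator of hysteresis theory is Lipschitz in its threshold, uniformly in the input (see [5], [13]). Behind this question lies a more basic one: which curves $\mu\mapsto S(f,\mu)$ can occur?

We answer both questions for the $p$-Laplacian and a continuous, positive, time-independent $\phi$. In dimension $N\ge2$, on any compact interval of positive parameters, the solution curves are dense among *all* continuous curves with $v_\mu\in\mu\mathscr K$ (Theorem 4.4). It follows that every continuous $\Gamma$ which is not constant on $\Gamma(0)\mathscr K$ admits smooth loads with arbitrarily many solutions (Corollary 4.6). This covers the functional used in the numerical tests of [12], and it remains true however weak the coupling is made. In dimension one, in contrast, a load-independent threshold exists for functionals that are Lipschitz in the uniform norm. We determine its sharp value for constant $\phi$ (Theorem 5.2 and Corollary 5.3).

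Examples of QVIs with several solutions are known. In [2], Section 3.5, an elliptic obstacle map is built around prescribed solutions, and in [9] solutions branch in a finite system of softening springs. Here the functional is given in advance and only the load is chosen. Theorem 4.4 is a statement of uniform ensemble controllability. Such properties have been studied for linear systems and for smooth vector fields (see [7], [1]), but we know of no earlier result of this kind for gradient constraints.

The proofs draw on three classical ideas. The first is Melan's shakedown principle [16]; see [13], [10] for the related theory of periodic sweeping processes. The second is the corrugation of maps, as in convex integration [8]. The third, used for $N=1$, is the comparison of mass concentrations along an implicit time discretization (see [22]). Related rearrangement arguments occur for discrete averaging processes in [6].

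Section 2 states the problem and reduces it to a scalar equation. In Section 3 we construct cyclic loads that prescribe the increments of the state along given paths. Section 4 contains the density theorem and its consequences, and Section 5 treats dimension one. Some remaining questions are collected in Section 6.

**1.1. Notation.** The norm of a Banach space $X$ is written $|\cdot|_X$. The uniform norm is $|\cdot|_\infty$, and $\operatorname{dist}_\infty$ is the associated distance. For a matrix, $|\cdot|$ is the operator norm, and for a set it is the Lebesgue measure. We put $\mathbb R^+=(0,\infty)$ and $v^+=\max(0,v)$. By $W_0^{1,\infty}(\Omega)$ we denote the Lipschitz functions on $\mathbb R^N$ that vanish outside $\Omega$. A *path* is a Lipschitz map $c:[0,1]\to\mathbb R^N$.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, $\mathrm I=(0,T)$ with $0<T<\infty$, and $Q=\mathrm I\times\Omega$. For $1<p<\infty$ let $V=W_0^{1,p}(\Omega)$, normed by $|\nabla v|_{L^p}$, and $\mathscr V=L^p(\mathrm I;V)$. The inner product of $H=L^2(\Omega)$ is $\langle\cdot,\cdot\rangle$. Throughout the paper we assume the following.

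**H1.** $A=-\Delta_p$, i.e., $(A(u),w)=\int_\Omega|\nabla u|^{p-2}\nabla u\cdot\nabla w\,\mathrm dx$.

**H2.** $\phi\in C(\overline\Omega)$ has minimum $\underline\phi>0$ and maximum $\overline\phi$. We extend it to a uniformly continuous function on $\mathbb R^N$ with the same bounds.

**H3.** $\Gamma:\mathscr V\to\mathbb R^+$ is continuous.

Define
$$\mathbf K:=\{v\in W_0^{1,\infty}(\Omega):|\nabla v|\le\phi\text{ a.e.}\},\qquad \mathscr K:=\{v\in\mathscr V:v(t)\in\mathbf K\text{ a.e. }t\in\mathrm I\}.$$
For $\mu>0$ and $f\in L^2(Q)$, consider the VI
$$u(t)\in\mu\mathbf K:\quad\langle u'(t)-f(t),w-u(t)\rangle+\big(A(u(t)),w-u(t)\big)\ge0,\quad\forall w\in\mu\mathbf K,\ \text{a.e. }t.\tag{1}$$

We recall a theorem of Brézis ([4], Theorem 3.6). If $J:H\to[0,\infty]$ is convex and lower semicontinuous, $J(u_0)<\infty$ and $f\in L^2(\mathrm I;H)$, then $u'+\partial J(u)\ni f$, $u(0)=u_0$, has a unique solution $u\in H^1(\mathrm I;H)$. Moreover, $J(u)$ is absolutely continuous and
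$$|u'|_H^2+\tfrac{\mathrm d}{\mathrm dt}J(u)=\langle f,u'\rangle\quad\text{a.e.}\tag{2}$$
Problem (1) corresponds to $J=\frac1p|\cdot|_V^p$ on $\mu\mathbf K$ and $J=\infty$ elsewhere. We write $S(f,\mu)$ for its solution with $u(0)=0$. The QVI under investigation is the following.

**Problem (P).** Find $u\in H^1(\mathrm I;H)\cap\mathscr V$ with $u(0)=0$ that satisfies (1) with $\mu=\Gamma(u)$.

This is the gradient-type problem of [12] with $\Phi(u)=\Gamma(u)\phi$. Its solutions are the fixed points of
$$\mathcal T_f(u):=S(f,\Gamma(u)),$$
and the algorithm of [12] iterates a discretization of this map.

Three elementary facts are used repeatedly. Let $b>0$.

**F1.** The set $b\mathbf K$ is compact in $C(\overline\Omega)$. Hence for $\eta>0$ there is $\eta'>0$ such that $w\in b\mathbf K$ and $|w|_H\le\eta'$ imply $|w|_\infty\le\eta$.

**F2.** For $u,v,w\in b\mathbf K$ we have $|(A(u),v-w)|\le M_b:=2|\Omega|(b\overline\phi)^p$.

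**F3.** There is $C_b$ such that $|u-w|_{\mathscr V}^{\max(2,p)}\le C_b\int_{\mathrm I}(A(u)-A(w),u-w)\,\mathrm dt$ for all $u,w\in b\mathscr K$.

For $p<2$, F3 holds because $\xi\mapsto|\xi|^{p-2}\xi$ is strongly monotone on bounded sets.

**2.1. Reduction to a scalar equation.** Let $\Theta_f(\mu):=\Gamma(S(f,\mu))$.

**Proposition 2.1.** *Let $f\in L^2(Q)$. The maps $S(f,\cdot):\mathbb R^+\to\mathscr V$ and $\Theta_f:\mathbb R^+\to\mathbb R^+$ are continuous, and $S(f,\cdot)$ is a bijection from the fixed points of $\Theta_f$ onto the solutions to* (P).

*Proof.* Let $0<\lambda<\mu\le b$, $u=S(f,\mu)$ and $w=S(f,\lambda)$. Test the inequality for $u$ with $w$, and the one for $w$ with $(\lambda/\mu)u$. Adding and integrating, we get
$$\int_{\mathrm I}(A(u)-A(w),u-w)\,\mathrm dt\le\Big(1-\frac\lambda\mu\Big)\int_{\mathrm I}\big(\langle f-w',u\rangle-(A(w),u)\big)\,\mathrm dt.$$
By (2), $|w'|_{L^2(Q)}\le|f|_{L^2(Q)}$. Thus the last integral is bounded independently of $\lambda$ and $\mu$, and continuity follows from F3 and H3. The last assertion follows from the definitions, the inverse map being $\Gamma$. □

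**2.2. Two cases in which the load plays no role.** Let $p=2$ and let $u_\mu\in\mu\mathbf K$ solve the elliptic counterpart of (1). Use the test functions $(\mu/\lambda)u_\lambda$ and $(\lambda/\mu)u_\mu$, divide by $\mu$ and $\lambda$, respectively, and add. The load cancels, leaving $(A(u_\mu-u_\lambda),u_\mu/\mu-u_\lambda/\lambda)\le0$. Hence
$$|u_\mu-u_\lambda|_V\le|\mu-\lambda|\,|u_\lambda/\lambda|_V\le|\mu-\lambda|\,|\phi|_{L^2(\Omega)}.$$

For the parabolic problem with obstacles $\mu\phi_1\le u\le\mu\phi_2$, where $\phi_1\le0\le\phi_2$, the maximum principle gives $|u_\mu-u_\lambda|_\infty\le|\mu-\lambda|\max_i|\phi_i|_\infty$. In both cases, one bound on the Lipschitz constant of $\Gamma$ in the respective norm gives uniqueness for all loads.

## 3. Cyclic loads

The results of this section hold for every $N\ge1$. Under a very fast load the operator $A$ is negligible, so we first omit it.

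A *loop* is a continuous map $h:[0,s_*]\to W_0^{1,\infty}(\Omega)$, with $s_*\in\mathbb N$, which is affine between consecutive integers and satisfies $h(0)=h(s_*)=0$. A *$\mu$-response* to $h$ is a solution $y\in H^1(0,s_*;H)$ of
$$y(s)\in\mu\mathbf K:\quad\langle y'(s)-h'(s),w-y(s)\rangle\ge0,\quad\forall w\in\mu\mathbf K,\ \text{a.e. }s.\tag{3}$$
There is exactly one for each initial value in $\mu\mathbf K$.

Put $z=y-h$. Identity (2), with $J$ the indicator function of $\mu\mathbf K$, says that $\langle z',y'\rangle=0$. Therefore
$$\langle z',h'\rangle=-|z'|_H^2,\qquad|z'|_H\le|h'|_H.\tag{4}$$
Taking $w=v+h(s)$ in (3), we also see that
$$|z(s)-v|_H\ \text{is nonincreasing on any interval on which }v+h(s)\in\mu\mathbf K.\tag{5}$$

We need a version of the shakedown principle that is uniform in $\mu$ and in the initial value.

**Lemma 3.1.** *Let $b,\eta>0$ and $h_1,\dots,h_m\in W_0^{1,\infty}(\Omega)$. Let $h$ be the loop that runs $n$ times through the cycle $0,h_1,\dots,h_m,0$. For $n$ large enough the following holds. Suppose that $0<\mu\le b$ and that some $v\in\mu\mathbf K$ satisfies $v+h_j\in\mu\mathbf K$ for all $j$. Then for every $\mu$-response $y$ there is $s_0$ with $h(s_0)=0$ and*
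$$\operatorname{dist}_\infty(y(s_0)+h_j,\mu\mathbf K)\le\eta,\qquad j=1,\dots,m.$$

*Proof.* Let $R$ be the diameter of $b\mathbf K$ in $H$. Since $v+h(s)\in\mu\mathbf K$ for all $s$, we have $|z'|_H\le|h'|_H\le R$. For $s$ between the integers $i$ and $i+1$, put $\rho(s)=i+1-s$ and test (3) with
$$w=v+h(i+1)=v+h(s)+\rho(s)h'(s).$$
By (4) this gives
$$\tfrac12\tfrac{\mathrm d}{\mathrm ds}|z-v|_H^2+\rho|z'|_H^2\le0.$$
Thus one of the $n$ cycles, say $P=[s_0,s_0+m+1]$, satisfies $\int_P\rho|z'|_H^2\,\mathrm ds\le R^2/(2n)$. For $0<\delta\le1$, split $P$ into $\{\rho\le\delta\}$ and $\{\rho>\delta\}$ to obtain
$$\int_P|z'|_H\,\mathrm ds\le(m+1)R\delta+R\Big(\frac{m+1}{2n\delta}\Big)^{1/2}.$$
With $\delta=n^{-1/3}$, the right side tends to zero as $n\to\infty$. It bounds the $H$-norm of
$$z(s_0)-z(s_0+j)=y(s_0)+h_j-y(s_0+j)\in4b\mathbf K.$$
Since $y(s_0+j)\in\mu\mathbf K$, the assertion follows from F1. □

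Next we choose the $h_j$ as small cones. After shakedown, the state then has almost the same increments along given paths as a given function $v$.

**Proposition 3.2.** *Let $G\subset\Omega$ be open, and let $c_i$ be finitely many paths in $G$, each of length at most $\Lambda$. Let $0<\lambda\le b$, $0<\theta<1$, $v\in\theta\lambda\mathbf K$ and $\eta>0$. Then there is a loop $h$ with the following properties.*

(i) *For all $s$, $h(s)$ vanishes outside $G$, $|h(s)|_\infty\le\eta$ and $v+h(s)\in\lambda\mathbf K$.*

(ii) *For every $\mu\in[\lambda,b]$ and every $\mu$-response $y$, there is $s_0$ with $h(s_0)=0$ such that $d:=y(s_0)-v$ satisfies*
$$|d(c_i(0))-d(c_i(1))|\le(\mu-\lambda)\overline\phi\Lambda+\eta\quad\text{for all }i.$$

*Proof.* Fix $k>1$ with $\theta(k+1)<k-1$. For a point $x$ on one of the paths and $r>0$, let $B$ be the closed ball with center $x$ and radius $kr$. Let $\phi_-$ and $\phi_+$ be the minimum and maximum of $\phi$ on $B$. Choose $r_0>0$ such that $2b\overline\phi r_0\le\eta$ and, for all such $x$ and all $r\le r_0$,
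$$B\subset G,\qquad\theta(k+1)\phi_+\le(k-1)\phi_-,\qquad b\Lambda(\phi_+-\phi_-)\le\eta/2.\tag{6}$$

Subdivide each path so that consecutive points are at most $r_0$ apart. Consider each pair $(x,x')$ of distinct consecutive points, in both orders. With $r=|x-x'|$ and $B$ as above, define
$$h_{x,x'}(\xi):=\big(v(x')-v(\xi)+\lambda\phi_-(r-|\xi-x|)\big)^+\quad\text{for }\xi\in B,$$
and $h_{x,x'}=0$ outside $B$.

On $B$ we have $|v(x')-v(\xi)|\le\theta\lambda\phi_+(r+|\xi-x|)$. By (6), the expression in parentheses is therefore nonpositive on $\partial B$, nonnegative at $x$, and at most $2\lambda\phi_-r\le\eta$ on $B$. It vanishes at $x'$. In particular, $h_{x,x'}\in W_0^{1,\infty}(\Omega)$. On $B$, the function $v+h_{x,x'}$ is the maximum of $v$ and a cone of slope $\lambda\phi_-$. Hence
$$v+h_{x,x'}\in\lambda\mathbf K,\qquad(v+h_{x,x'})(x)-(v+h_{x,x'})(x')=\lambda\phi_-r.\tag{7}$$

List these functions, with multiplicity, as $h_1,\dots,h_m$. If there are none, take $h=0$. Otherwise let $h$ be the loop of Lemma 3.1 with accuracy $\eta/(4m)$. Property (i) follows by convexity.

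For (ii), take $s_0$ from that lemma. Every $w\in\mu\mathbf K$ satisfies $w(x)-w(x')\le\mu\phi_+r$, so that
$$(y(s_0)+h_{x,x'})(x)-(y(s_0)+h_{x,x'})(x')\le\mu\phi_+r+\frac\eta{2m}.$$
Subtracting the identity in (7), we find
$$d(x)-d(x')\le\big((\mu-\lambda)\overline\phi+b(\phi_+-\phi_-)\big)r+\frac\eta{2m}.$$
Summing along $c_i$ in either direction and using (6) proves (ii). □

Loops can be realized by smooth loads in the parabolic problem.

**Lemma 3.3.** *Let $h$ be a loop and $b,\eta>0$. For every sufficiently small $\tau>0$ there is $F\in C_c^\infty((0,\tau)\times\Omega)$ with $|F|_\infty\le\max_s|h(s)|_\infty+\eta$ and the following property. Let $0<\mu\le b$, and let $u$ solve* (1) *on $(0,\tau)$ with $f=\partial_tF$ and any initial value in $\mu\mathbf K$. Then the $\mu$-response $y$ with $y(0)=u(0)$ satisfies*
$$|u(t)-y(s_*t/\tau)|_H\le\eta,\qquad0\le t\le\tau.$$

*Proof.* The rescaled functions $h_\tau(t)=h(s_*t/\tau)$ and $y_\tau(t)=y(s_*t/\tau)$ again satisfy (3). Test this inequality with $u$, and (1) with $y_\tau$. With $R$ the diameter of $b\mathbf K$ in $H$, F2 gives
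$$|u(t)-y_\tau(t)|_H^2\le2M_b\tau+2R\,|\partial_t(F-h_\tau)|_{L^1(0,\tau;H)}.$$
Fix $\tau$ with $2M_b\tau\le\eta^2/2$. The function $h_\tau$ is a finite sum of products $\alpha(t)w(x)$, with $\alpha\in W_0^{1,\infty}(0,\tau)$ and $w\in W_0^{1,\infty}(\Omega)$. Approximate each $\alpha$ in $W^{1,1}$, and each $w$ uniformly, by smooth functions of compact support. This yields the required $F$. □

## 4. Density of the solution curves for $N\ge2$

We shall apply Proposition 3.2 for decreasing values of $\lambda$. The loop for a small value must not destroy what was achieved for the larger ones. This is guaranteed if the targets have nearly equal gradients along the paths. For $N\ge2$ this can be arranged by a small perturbation of the targets, because a path with many switchbacks can climb a steep slope at an arbitrarily small inclination.

**Lemma 4.1.** *Let $N\ge2$ and $0<\sigma<1$. There are a smooth map $\pi:\mathbb R^N\to\mathbb R^N$ and a union $Z$ of smooth unbounded curves such that $|D\pi|<\sigma$ on $Z$ and*
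$$\operatorname{dist}(x,Z)\le\sigma,\qquad|\pi(x)-x|\le\sigma,\qquad|D\pi(x)|\le1+\sigma\qquad\text{for all }x\in\mathbb R^N.$$

*Proof.* Choose a smooth $1$-periodic $\psi:\mathbb R\to[0,1]$ with mean $\bar\psi\le\sigma/3$ and $\psi=1$ on $[-\alpha,\alpha]$, for some $\alpha>0$. Choose also a smooth $1$-periodic $\psi_1:\mathbb R\to[0,1]$ with $\psi_1(0)=1$, and put
$$\chi(s,t):=\psi_1(t-\alpha\sin2\pi s),\qquad\bar\chi(t):=\int_0^1\chi(s,t)\,\mathrm ds.$$
(In the argument of the sine, $\pi$ denotes the usual constant.) The set of $s\in[0,1]$ for which $\alpha\sin2\pi s$ lies in a given interval has measure tending to zero with the length of that interval, uniformly in its position. Taking the support of $\psi_1$ close enough to $\mathbb Z$, we thus have $\bar\chi\le\sigma/3$.

The functions
$$X(s,t):=\int_0^s\big(\chi(s',t)-\bar\chi(t)\big)\,\mathrm ds',\qquad Y(t):=\int_0^t\big(\psi(t')-\bar\psi\big)\,\mathrm dt'$$
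are smooth, $1$-periodic in each variable and bounded by $1$ in modulus. For $\rho_2=\sigma/N$ and $0<\rho_1\le\rho_2$, define
$$\pi_1(x):=x_1-\rho_1X(x_1/\rho_1,x_2/\rho_2),\qquad\pi_i(x):=x_i-\rho_2Y(x_i/\rho_2)\quad(i\ge2).$$
Let $Z$ be the union of the curves
$$\mathbb R\ni s\mapsto\big(\rho_1s,\ \rho_2(k_2+\alpha\sin2\pi s),\ \rho_2k_3,\dots,\rho_2k_N\big),\qquad k_2,\dots,k_N\in\mathbb Z.$$
Both $\operatorname{dist}(x,Z)$ and $|\pi(x)-x|$ are at most $\sqrt N\rho_2\le\sigma$.

The diagonal entries of $D\pi$ are $1-\chi+\bar\chi$ and $1-\psi+\bar\psi$. They lie in $[0,1+\sigma/3]$ everywhere. On $Z$, where $\chi=\psi=1$, they lie in $[0,\sigma/3]$. The only other entry that can be nonzero is $-(\rho_1/\rho_2)\partial_tX$, whose modulus is at most $\sigma/3$ for small $\rho_1$. □

Fix $0<a<b$. By a *family of states* we mean a continuous map $[a,b]\ni\mu\mapsto v_\mu\in H$ with $v_\mu\in\mu\mathbf K$. By F1 it is also continuous in the uniform norm.

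**Lemma 4.2.** *Let $N\ge2$, let $\{v_\mu\}$ be a family of states and let $\eta>0$. There are $\theta\in(0,1)$, functions $\tilde v_\mu\in\theta\mu\mathbf K$, an open set $G\subset\Omega$ and finitely many paths $c_i$ in $G$ such that, for all $\lambda,\mu\in[a,b]$:*

(i) $|\tilde v_\mu-v_\mu|_\infty\le\eta$;

(ii) $|\nabla(\tilde v_\mu-\tilde v_\lambda)|\le|\mu-\lambda|\phi$ *a.e. in $G$;*

(iii) *each $c_i(1)$ is within $\eta$ of $\partial\Omega$, and each point of $\Omega$ is within $\eta$ of $\partial\Omega$ or of some $c_i(0)$.*

*Proof.* At the nodes of a partition of $[a,b]$, replace $w=v_\mu/\mu\in\mathbf K$ by $\theta_0\operatorname{sign}(w)(|w|-\delta)^+$. Interpolate linearly between the nodes and multiply by $\mu$. If the partition is fine, $\delta>0$ is small and $\theta_0<1$ is close to $1$, we obtain functions $\hat v_\mu\in\theta_0\mu\mathbf K$ with
$$|\hat v_\mu-v_\mu|_\infty\le\eta/2,\qquad|\nabla(\hat v_\mu-\hat v_\lambda)|\le C_0|\mu-\lambda|\quad\text{a.e.},$$
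for some constant $C_0$. All of them vanish outside one compact set $D\subset\Omega$.

Fix $\theta\in(\theta_0,1)$. Choose $\sigma\in(0,1)$ so small that
$$\sigma<\operatorname{dist}(D,\partial\Omega),\qquad\sigma<\eta/2,\qquad b\overline\phi\sigma\le\eta/2,\qquad C_0\sigma\le\underline\phi,$$
and $(1+\sigma)\theta_0\phi(\xi)\le\theta\phi(x)$ whenever $|\xi-x|\le\sigma$. With $\pi$ and $Z$ from Lemma 4.1, put
$$\tilde v_\mu:=\hat v_\mu\circ\pi,\qquad G:=\{x\in\Omega:|D\pi(x)|<\sigma\}.$$

Then $\tilde v_\mu$ vanishes outside $\Omega$ and satisfies (i). Since $\phi$ is continuous, the pointwise Lipschitz constant of $\hat v_\mu$ at every point $\xi$ is at most $\theta_0\mu\phi(\xi)$. That of $\tilde v_\mu$ at $x$ is therefore at most $(1+\sigma)\theta_0\mu\phi(\pi(x))\le\theta\mu\phi(x)$, so $\tilde v_\mu\in\theta\mu\mathbf K$. In the same way, $|\nabla(\tilde v_\mu-\tilde v_\lambda)|\le\sigma C_0|\mu-\lambda|$ a.e. in $G$, which gives (ii).

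Finally, cover the compact set $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge\eta\}$ by finitely many open balls of radius $\eta/2$ which meet it and are centered on $Z$. From each center, follow its curve until the distance to $\partial\Omega$ first equals $\eta/2$. The resulting paths lie in $Z\cap\Omega\subset G$ and satisfy (iii). □

**Proposition 4.3.** *Let $N\ge2$, let $\{v_\mu\}$ be a family of states and let $\varepsilon>0$. There is a loop $h$ with $\max_s|h(s)|_\infty\le\varepsilon$ such that, for every $\mu\in[a,b]$, every $\mu$-response $y$ satisfies $|y(s_*)-v_\mu|_H\le\varepsilon$.*

*Proof.* Apply Lemma 4.2 with $0<\eta\le\varepsilon$, and let $\Lambda$ bound the lengths of the paths. After this, choose a partition $a=\lambda_0<\dots<\lambda_n=b$ so fine that
$$(\mu-\lambda_k)\overline\phi\Lambda\le\eta,\qquad|v_\mu-v_{\lambda_k}|_\infty\le\eta\qquad\text{for }\mu\in[\lambda_k,\lambda_{k+1}].$$
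Let $h^k$ be the loop of Proposition 3.2 for $\lambda=\lambda_k$ and $v=\tilde v_{\lambda_k}$. Let $h$ be the concatenation of $h^{n-1},h^{n-2},\dots,h^0$, in this order.

Fix $\mu\in[\lambda_k,\lambda_{k+1}]$ and a $\mu$-response $y$. During the loop $h^k$ there is a time $s_0$ with $h(s_0)=0$ at which $d=y(s_0)-\tilde v_{\lambda_k}$ satisfies $|d(c_i(0))-d(c_i(1))|\le2\eta$ for all $i$. The function $d$ is $2b\overline\phi$-Lipschitz and vanishes on $\partial\Omega$. Hence Lemma 4.2(iii) gives
$$|d|_\infty\le(4b\overline\phi+2)\eta.$$

We claim that $\tilde v_{\lambda_k}+h^j(s)\in\mu\mathbf K$ for all $j\le k$ and all $s$. Outside $G$ we have $h^j(s)=0$, so its gradient vanishes a.e. there. In $G$, Proposition 3.2(i) and Lemma 4.2(ii) yield
$$|\nabla(\tilde v_{\lambda_k}+h^j(s))|\le|\nabla(\tilde v_{\lambda_j}+h^j(s))|+|\nabla(\tilde v_{\lambda_k}-\tilde v_{\lambda_j})|\le\lambda_j\phi+(\lambda_k-\lambda_j)\phi\le\mu\phi.$$
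This proves the claim. Thus (5) applies on $[s_0,s_*]$ and gives $|y(s_*)-\tilde v_{\lambda_k}|_H\le|d|_H$. Consequently
$$|y(s_*)-v_\mu|_H\le|\Omega|^{1/2}(4b\overline\phi+4)\eta,$$
and it suffices to take $\eta$ small. □

The following theorem is our main result. Together with Proposition 2.1, it identifies the closure of the set of solution curves in $C([a,b];\mathscr V)$.

**Theorem 4.4.** *Let $N\ge2$, assume* H1 *and* H2*, and let $0<a<b$. Let $[a,b]\ni\mu\mapsto v_\mu\in\mathscr V$ be continuous with $v_\mu\in\mu\mathscr K$. Then for every $\varepsilon>0$ there is $F\in C_c^\infty(Q)$ with $|F|_\infty\le\varepsilon$ such that the load $f=\partial_tF$ satisfies*
$$\max_{\mu\in[a,b]}|S(f,\mu)-v_\mu|_{\mathscr V}\le\varepsilon.$$

*Proof.* Averaging in time over the cells of a uniform partition of $\mathrm I$ preserves $\mu\mathscr K$. The averaging operators have norm at most one and converge strongly to the identity on $\mathscr V$. They therefore converge uniformly on the compact set $\{v_\mu:\mu\in[a,b]\}$. So we may assume that all $v_\mu$ are constant in time on the cells of one uniform partition. On each cell they form a family of states, and the set $W$ of all their values is compact in $V$.

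Define
$$\omega(r):=\sup\{|(A(v),w)|:v\in W,\ w\in2b\mathbf K,\ |w|_H\le r\}.$$
The set $A(W)$ is compact in $V'$, and a sequence in $2b\mathbf K$ that tends to zero in $H$ tends weakly to zero in $V$. Therefore $\omega(r)\to0$ as $r\downarrow0$.

Refine the partition into $n$ intervals $(t_m,t_{m+1})$ of length $\delta=T/n<1$. Let $v_\mu^m$ be the value of $v_\mu$ on the $m$-th one. Proposition 4.3 and Lemma 3.3 provide $\tau_m\le\delta^2$ and $F_m\in C_c^\infty((t_m,t_m+\tau_m)\times\Omega)$, with $|F_m|_\infty\le\varepsilon$, such that the solution to (1) with load $\partial_tF_m$ satisfies
$$|u(t_m+\tau_m)-v_\mu^m|_H\le\delta.\tag{8}$$
This holds for every $\mu\in[a,b]$ and every value $u(t_m)\in\mu\mathbf K$. Put $F=\sum_mF_m$ and $u=S(\partial_tF,\mu)$.

On $(t_m+\tau_m,t_{m+1})$ the load vanishes. Testing (1) with $v=v_\mu^m$, we obtain there
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}|u-v|_H^2+(A(u)-A(v),u-v)\le(A(v),v-u).\tag{9}$$
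By monotonicity, F2 and (8), it follows that $|u-v|_H\le r_\delta:=(\delta^2+2M_b\delta)^{1/2}$ on this interval. Hence the right side of (9) is at most $\omega(r_\delta)$.

Integrate (9) and sum over $m$. On the remaining intervals $(t_m,t_m+\tau_m)$, whose total length is at most $T\delta$, use F2. We arrive at
$$\int_{\mathrm I}(A(u)-A(v_\mu),u-v_\mu)\,\mathrm dt\le\tfrac12T\delta+T\omega(r_\delta)+2M_bT\delta.$$
The right side is independent of $\mu$ and tends to zero with $\delta$. The assertion follows from F3. □

**Remark 1.** In particular, for $\lambda\ne\mu$, however close, the pairs $(S(f,\lambda),S(f,\mu))$ are dense in $\lambda\mathscr K\times\mu\mathscr K$. Thus no modulus of continuity with respect to the gradient bound holds uniformly in the load, even in $L^1(Q)$. Nor can such a modulus be controlled by the size of $\int_0^tf\,\mathrm ds$ in the uniform norm.

**Remark 2.** If $A$ is replaced by $0$, as in the sandpile model, then $u$ is constant in time while the load vanishes. In that case (8) gives the conclusion of Theorem 4.4 with the norm of $L^2(Q)$ in place of that of $\mathscr V$.

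**4.1. Consequences for the QVI.** Call $v\in\mathscr V$ *sensitive* if

(a) $v\in\lambda\mathscr K$ for some $0<\lambda<\Gamma(v)$, and

(b) for every $r>0$, $\Gamma$ is not constant on $v+r\mathscr K$.

Condition (a) says that $v$ satisfies the constraint of (P) strictly.

**Theorem 4.5.** *Let $N\ge2$ and assume* H1–H3*. Let $v^1,\dots,v^n$ be sensitive, not necessarily distinct, and let $\varepsilon>0$. There is $F\in C_c^\infty(Q)$ with $|F|_\infty\le\varepsilon$ such that, for $f=\partial_tF$:*

(i) *Problem* (P) *has $n$ distinct solutions $u^1,\dots,u^n$ with $|u^i-v^i|_{\mathscr V}\le\varepsilon$;*

(ii) *the map $\mathcal T_f$ has periodic points of every minimal period.*

*Proof.* Let $\lambda_i$ be as in (a). By H3 and the boundedness of $\mathscr K$, there is $r_i>0$ such that every $w\in v^i+r_i\mathscr K$ satisfies $\Gamma(w)>\lambda_i+r_i$ and $|w-v^i|_{\mathscr V}\le\varepsilon/2$. By (b), this set contains some $w^i$ with $\Gamma(w^i)\ne\Gamma(v^i)$. Let $U_i$ be the open interval between these two values. For $\mu\in U_i$, the segment from $v^i$ to $w^i$ lies in $(\lambda_i+r_i)\mathscr K\subset\mu\mathscr K$.

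Add an index $0$ with $(v^0,w^0,U_0)=(v^1,w^1,U_1)$. Choose pairwise disjoint, nondegenerate compact intervals $J_i\subset U_i$, $i=0,\dots,n$. As $\mu$ runs through $J_i$, let $v_\mu$ run affinely from $v^i$ to $w^i$. In the gaps between the $J_i$, interpolate $v_\mu/\mu\in\mathscr K$ linearly. Apply Theorem 4.4 to this curve, with an accuracy below $\varepsilon/2$.

By H3, if the accuracy is high enough, the values of $\Theta_f$ at the endpoints of $J_i$ are so close to $\Gamma(v^i)$ and $\Gamma(w^i)$ that
$$\Theta_f(J_i)\supset J_i\quad\text{for all }i,\qquad\Theta_f(J_0)\cap\Theta_f(J_1)\supset J_0\cup J_1.$$
Here we used the continuity of $\Theta_f$. Hence each $J_i$ contains a fixed point $\mu_i$. By Proposition 2.1, the functions $u^i=S(f,\mu_i)$ are distinct solutions to (P). This proves (i).

For (ii) we use the standard interval argument (see [15]). Let $k\ge2$. By the covering relations, there is a compact interval $J'\subset J_0$ with $\Theta_f^j(J')\subset J_1$ for $0<j<k$ and $\Theta_f^k(J')=J_0$. It contains a fixed point $\mu$ of $\Theta_f^k$, whose minimal period is $k$ because $J_0\cap J_1=\emptyset$. For $u=S(f,\mu)$ we have
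$$\mathcal T_f^j(u)=S(f,\Theta_f^j(\mu)),\qquad\Gamma(\mathcal T_f^j(u))=\Theta_f^{j+1}(\mu).$$
So $u$ has minimal period $k$ as well. □

We can now answer the question of the introduction for $N\ge2$.

**Corollary 4.6.** *Let $N\ge2$ and assume* H1–H3.

(i) *If $\Gamma$ is not constant on $\Gamma(0)\mathscr K$, then for every $n\in\mathbb N$ there is $f\in C_c^\infty(Q)$ for which* (P) *has at least $n$ solutions and $\mathcal T_f$ has periodic points of every minimal period.*

(ii) *Suppose $\Gamma$ is Lipschitz on $\mathscr V$ with $L_\Gamma T^{1/p}|\phi|_{L^p(\Omega)}<1$. Then* (P) *is uniquely solvable for every $f\in C_c^\infty(Q)$ if and only if $\Gamma$ is constant on $\Gamma(0)\mathscr K$. In that case* (P) *is equivalent to the VI* (1) *with $\mu=\Gamma(0)$ and $u(0)=0$.*

*Proof.* Put $\mu_0=\Gamma(0)$. For (i), take $w\in\mu_0\mathscr K$ with $\Gamma(w)\ne\mu_0$, and let $s$ be the largest number in $[0,1]$ with $\Gamma(sw)=\mu_0$. Then $s<1$ and $sw$ is sensitive, so Theorem 4.5 applies.

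In (ii), necessity follows from (i). Conversely, let $\Gamma=\mu_0$ on $\mu_0\mathscr K$. Then $\Theta_f(\mu)=\mu_0$ for $\mu\le\mu_0$. For $\mu>\mu_0$ and $u=S(f,\mu)$,
$$\Theta_f(\mu)-\mu_0=\Gamma(u)-\Gamma\big(\tfrac{\mu_0}\mu u\big)\le L_\Gamma T^{1/p}|\phi|_{L^p(\Omega)}(\mu-\mu_0)<\mu-\mu_0.$$
Thus $\mu_0$ is the only fixed point of $\Theta_f$. □

**Example 4.7.** Let $N\ge2$ and $\Gamma(v)=k|\Psi(v)|+\gamma$, with $k,\gamma>0$ and $0\ne\Psi\in\mathscr V'$, as in Example 3.4 of [12]. The multiples of $\mathscr K$ are dense in $\mathscr V$, so $\Psi$ does not vanish identically on $\mathscr K$. Hence every $v$ satisfying (a) is sensitive. However small $k$ is, any finitely many strictly feasible functions can be approximated by solutions belonging to one smooth load.

The numerical tests of [12] use $\Omega=(0,1)^2$, $\Psi(v)=\int_Qv$ and $p\in\{2,3\}$. Each of these test problems thus has arbitrarily many solutions once its load is suitably changed.

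**Remark 3.** For $p=2$ and $\Psi(v)=\int_Qv$, such loads must change sign. Indeed, $S(f,\mu)/\mu=S(f/\mu,1)$, and $S(\cdot,1)$ is order preserving, as one sees by testing with the maximum and minimum of two solutions. For $f\ge0$ or $f\le0$, the quotient $\Theta_f(\mu)/\mu$ is therefore strictly decreasing, and (P) has at most one solution for any $k$. This argument is in the spirit of Laetsch [14].

## 5. The one-dimensional case

Let $\Omega=(0,\ell)$. There is no room for switchbacks, and a load-independent estimate holds. It does not require the two bounds to be proportional.

For a positive $g\in C(\overline\Omega)$, let $J_g(v)=\frac1p|v|_V^p$ if $v\in V$ and $|v_x|\le g$ a.e., and $J_g(v)=\infty$ otherwise. Let $S_g(f)$ be the solution to $u'+\partial J_g(u)\ni f$, $u(0)=0$, so that $S(f,\mu)=S_{\mu\phi}(f)$. For $\delta>0$, put
$$\kappa(s):=\delta\big(\ell s-\tfrac12s^2\big),\qquad\mathcal C_\delta:=\Big\{d\in H:\int_Ed\,\mathrm dx\le\kappa(|E|)\ \text{for all measurable }E\subset\Omega\Big\}.$$
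The set $\mathcal C_\delta$ is closed in $H$ and contains $0$. Its elements satisfy $d\le\delta\ell$ a.e.

**Lemma 5.1.** *Let $g_1,g_2\in C(\overline\Omega)$ be positive, $\delta>\delta_0:=|g_1-g_2|_\infty$ and $\tau>0$. Let $z_i\in H$ and $u_i+\tau\partial J_{g_i}(u_i)\ni z_i$ for $i=1,2$. If $z_1-z_2\in\mathcal C_\delta$, then $u_1-u_2\in\mathcal C_\delta$.*

*Proof.* For $q\in\mathbb R$, let $B_i(x,q)$ be the projection of $\operatorname{sign}(q)|q|^{1/(p-1)}$ onto $[-g_i(x),g_i(x)]$. It is nondecreasing in $q$, and $|B_1-B_2|\le\delta_0$. We first show that there are $q_i\in H^1(\Omega)$ with
$$u_i-z_i=\tau(q_i)_x,\qquad(u_i)_x=B_i(\cdot,q_i).\tag{10}$$

The first equation defines $q_i$ up to a constant. By the intermediate value theorem, we can choose the constant so that $\int_\Omega B_i(x,q_i)\,\mathrm dx=0$. Then $w=\int_0^xB_i(\cdot,q_i)$ belongs to the domain of $J_{g_i}$. Using it as a test function for $u_i$ and integrating by parts, we get
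$$\int_\Omega\big(|(u_i)_x|^{p-2}(u_i)_x-q_i\big)(w-u_i)_x\,\mathrm dx\ge0.$$
By the definition of $B_i$, we also have $(|w_x|^{p-2}w_x-q_i)(u_i-w)_x\ge0$ a.e. Strict monotonicity gives $w=u_i$, which proves (10).

Let $d=u_1-u_2$ and $q=q_1-q_2$. For measurable $E\subset\Omega$ and $\vartheta\in[0,\delta\ell]$, consider
$$\int_E(d-\vartheta)\,\mathrm dx-\frac{(\delta\ell-\vartheta)^2}{2\delta}.$$
For fixed $E$, this has the unique maximizer $\vartheta=\delta(\ell-|E|)$, with value $\int_Ed\,\mathrm dx-\kappa(|E|)$. For fixed $\vartheta$, it is maximized by $E=\{d>\vartheta\}$, with a value that is continuous in $\vartheta$. Hence there is a joint maximizer satisfying
$$E=\{d>\vartheta\},\qquad\vartheta=\delta(\ell-|E|)\ge0.$$
This $E$ maximizes $\int_Ed\,\mathrm dx-\kappa(|E|)$. It remains to show that the maximum is nonpositive.

Let $(x_-,x_+)$ be a component of the open set $E$. Then $d(x_\pm)\le\vartheta$; this also holds if $x_\pm\in\partial\Omega$, where $d=0$. Suppose $q(x_-)<0$. Since $q$ is continuous, it is negative on some interval $P=(x_-,x_-+r)\subset E$. By (10), $d_x\le\delta_0$ on $P$. Therefore
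$$\int_Pd\,\mathrm dx\le\vartheta r+\tfrac12\delta_0r^2<\vartheta r+\tfrac12\delta r^2=\kappa(|E|)-\kappa(|E|-r).$$
Then $E\setminus P$ gives a larger value than $E$, a contradiction. Thus $q(x_-)\ge0$.

Similarly, $q(x_+)>0$ would give $d_x\ge-\delta_0$ just to the left of $x_+$, and the same contradiction. Thus $q(x_+)\le0$. Summing over the components, we conclude that
$$\int_Ed\,\mathrm dx=\int_E(z_1-z_2)\,\mathrm dx+\tau\sum\big(q(x_+)-q(x_-)\big)\le\kappa(|E|).\qquad\square$$

**Theorem 5.2.** *Let $\Omega=(0,\ell)$ and assume* H1*. For all positive $g_1,g_2\in C(\overline\Omega)$ and all $f\in L^2(Q)$,*
$$|S_{g_1}(f)-S_{g_2}(f)|_{L^\infty(Q)}\le\ell\,|g_1-g_2|_\infty.\tag{11}$$
*The constant $\ell$ cannot be lowered, even for constant $g_1,g_2$ and $f\in C_c^\infty(Q)$.*

*Proof.* For $\tau=T/n$, consider the implicit Euler scheme
$$u_i^0=0,\qquad u_i^m+\tau\partial J_{g_i}(u_i^m)\ni u_i^{m-1}+\int_{(m-1)\tau}^{m\tau}f\,\mathrm dt.$$
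Since $\partial J_{g_i}$ is maximal monotone, the piecewise constant interpolants converge to $S_{g_i}(f)$ in $H$, uniformly in time, as $n\to\infty$ (see [3], Section 4.1). Let $\delta>|g_1-g_2|_\infty$. By Lemma 5.1 and induction, $u_1^m-u_2^m\in\mathcal C_\delta$ for all $m$. Hence $S_{g_1}(f)-S_{g_2}(f)\le\delta\ell$. Letting $\delta\downarrow|g_1-g_2|_\infty$ and exchanging the indices proves (11).

For sharpness, take $\phi\equiv1$ and $0<\delta\le1/2$. The function $v(x)=\min(\delta x,(\ell-x)/2)$ belongs to $\frac12\mathbf K$. It equals $\delta x$ on $G=(0,x_*)$, where $x_*=\ell/(1+2\delta)$. For small $\eta>0$, apply Proposition 3.2 with $\lambda=1$, $b=1+\delta$ and the segment $[\eta,x_*-\eta]$.

The resulting loop vanishes outside $G$, and $|h_x|\le|(v+h)_x|+|v_x|\le1+\delta$ in $G$. Thus $h$ itself is the $(1+\delta)$-response starting at $0$, and it vanishes at $s_0$. For the $1$-response $y$ starting at $0$, the difference $d=y(s_0)-v$ satisfies $|d(\eta)|\le2\eta$. Hence $|d(x_*-\eta)|\le3\eta$ and
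$$y(s_0)(x_*-\eta)\ge\delta x_*-4\eta.$$
By Lemma 3.3 and F1, there is $f\in C_c^\infty(Q)$ with
$$|S(f,1)-S(f,1+\delta)|_{L^\infty(Q)}\ge\delta x_*-5\eta.$$
Divide by $\delta$, and let first $\eta\downarrow0$ and then $\delta\downarrow0$. □

**Corollary 5.3.** *Let $\Omega=(0,\ell)$, assume* H1–H3*, and suppose*
$$|\Gamma(v)-\Gamma(w)|\le L|v-w|_{L^\infty(Q)},\qquad\forall v,w\in\mathscr V\cap L^\infty(Q).\tag{12}$$

(i) *If $L\ell\overline\phi<1$, then* (P) *has exactly one solution for every $f\in L^2(Q)$. The iterates of $\mathcal T_f$ converge to it in $L^\infty(Q)$, at least linearly, from every starting point.*

(ii) *If $\phi\equiv1$ and $L\ell>1$, then there are a functional $\Gamma$ satisfying* H3 *and* (12)*, and a load $f\in C_c^\infty(Q)$, for which* (P) *has at least two solutions.*

*Proof.* (i) By (11), $\Theta_f$ is a contraction with constant $L\ell\overline\phi$. It extends continuously to $[0,\infty)$ with $\Theta_f(0)=\Gamma(0)>0$. Banach's fixed point principle, Proposition 2.1 and (11) give the assertion.

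(ii) By Theorem 5.2, there are $0<a<b$ and $f\in C_c^\infty(Q)$ such that $u_a=S(f,a)$ and $u_b=S(f,b)$ satisfy $L|u_b-u_a|_{L^\infty(Q)}>b-a$. Choose $\zeta\in C_c^\infty(Q)$ with $|\zeta|_{L^1(Q)}\le L$ and $\int_Q\zeta(u_b-u_a)=b-a$. The functional
$$\Gamma(w):=a+\Big|\int_Q\zeta(w-u_a)\Big|$$
satisfies H3 and (12). Since $\Gamma(u_a)=a$ and $\Gamma(u_b)=b$, both functions solve (P). □

**Example 5.4.** Let $\Gamma(v)=k|\int_Qv|+\gamma$ with $k,\gamma>0$. On $\Omega=(0,\ell)$, Problem (P) is uniquely solvable for all loads if $kT\ell^2\overline\phi<1$. On a rectangle $(0,\ell)\times(0,\ell')$, however thin, Example 4.7 shows that no $k>0$ has this property.

## 6. Discussion and further research

For $N\ge2$, the dependence on the load in the uniqueness condition of [12] cannot be removed. The loads of Theorem 4.5 have uniformly small primitives in time, but they oscillate rapidly, and we have not estimated their norm in $\mathscr V'$. For the Laplacian, the contraction results bound from below the size of a load that destroys uniqueness. The exact growth of this critical size as $L_\Gamma\downarrow0$ remains to be determined.

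The continuity of $\phi$ is used in Proposition 3.2 and Lemma 4.2. We do not know whether Theorem 4.4 holds for bounds that are only measurable, and we have not treated time-dependent $\phi$. The cones of Proposition 3.2 rely on the scalar nature of the problem. Constraints on the curl, or on the symmetric gradient as in [21], would need another construction.

In dimension one, Corollary 5.3 leaves open the borderline case $L\ell\overline\phi=1$ and the best threshold for non-constant $\phi$. It also does not cover functionals that are Lipschitz only in the norm of $\mathscr V$.
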